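# A Quantum Speedup for High-Accuracy Dense Semidefinite Programming on Smoothed Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dense semidefinite program (SDP) with an $n\times n$ variable and $\Theta(n^2)$ constraints has size $n^4$, and the best known classical high-accuracy solvers need time $n^{4.5}$. Published quantum interior point methods improve on this only when their Newton systems stay well conditioned. We give a quantum algorithm in the QRAM model with running time
$$n^{4.25+o(1)}\cdot\kappa^2\sigma^{-1}\cdot\mathrm{polylog}\big(\kappa/(\sigma\epsilon)\big),$$
which includes loading the input and writing down a classical primal–dual solution of accuracy $\epsilon$.

The constraint operator is arbitrary, and $\kappa$ is its condition number. The objective and right-hand side are arbitrary data plus Gaussian noise of relative size $\sigma$, with the perturbed instance scaled so that its optimal solutions have trace at most $n$. The algorithm has a small constant failure probability. Nothing is assumed about the slack matrices or Hessians.

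## 1 Introduction

Let $\mathbb S^n$ be the symmetric $n\times n$ matrices with the trace inner product.

**Definition 1.1 (Semidefinite programming).** The input is $C,A_1,\dots,A_m\in\mathbb S^n$ and $b\in\mathbb R^m$. Write $\mathsf AX=(\langle A_i,X\rangle)_{i\le m}$. The primal and dual problems are
$$\max\{\langle C,X\rangle:\ \mathsf AX=b,\ X\succeq0\},\qquad \min\{b^\top y:\ S=\mathsf A^\top y-C\succeq0\}.$$
We assume that the $m$ singular values of $\mathsf A$ lie in $[1/\kappa,1]$.

For dense inputs with many constraints, the best classical bounds are:

- $\widetilde O(m^\omega+m^{2.25})$ for $m=\Theta(n^2)$, by Huang, Jiang, Song, Tao and Zhang [HJS+22a];
- $\widetilde O(mn^{2.5+o(1)})$ for $n\le m\le n^2$, by Song and Zhang [SZ26].

With $\omega\le9/4$ [Ope26], both equal $n^{4.5+o(1)}$ at $m=\Theta(n^2)$. This is the current cost of factoring one Hessian. It is also the cost of reading the input once in each of $\sqrt n$ iterations.

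The quantum solver of [HJS+22b] has stated running time $(mn^{1.5}+n^3)\cdot\mathrm{poly}(\kappa_{\rm path},\log(1/\epsilon))$. Here $\kappa_{\rm path}$ bounds the condition numbers of all slack matrices and Hessians along the central path. On that path $XS=\mu I$. So whenever the limiting $X$ and $S$ are both nonzero, $\kappa_{\rm path}$ grows at least like $1/\mu$, and the bound is polynomial in $1/\epsilon$. That paper closes by suggesting that current quantum techniques cannot avoid such a dependence. We therefore ask:

> *Can a quantum computer beat the classical high-accuracy solvers on dense SDPs without a hypothesis on the Newton systems?*

We show that it can in a smoothed model, in the sense of Spielman and Teng [ST04], with no noise on the constraint matrices.

**Definition 1.2 (Smoothed and normalized instances).** Fix any $\mathsf A,\bar C,\bar b$ and $\sigma\in(0,1]$. A *$\sigma$-smoothed instance* has $(C,b)=(\bar C,\bar b)+\sigma n^{-1/2}g$, where $g$ is a standard Gaussian in $\mathbb S^n\times\mathbb R^m$. An instance is *normalized* if $\|C\|\le1$ and it has optimal solutions $X^*,(y^*,S^*)$ of equal value $\mathrm{OPT}$ with $\operatorname{tr}X^*\le n$ and $\operatorname{tr}S^*\le n$.

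The noise on $C$ has operator norm $\Theta(\sigma)$. Any instance with attained optima and no duality gap can be rescaled to be normalized. Appendix A gives a simple condition under which normalization survives the noise.

**Theorem 1.3 (Main result, informal version of Theorem 9.4).** *There is a quantum algorithm in the QRAM model that runs in time $n^{17/4+o(1)}\kappa^2\sigma^{-1}\,\mathrm{polylog}(\kappa/(\sigma\epsilon))$ on a $\sigma$-smoothed instance. Except with probability $0.1$, if the instance is normalized, it outputs classical primal and dual solutions whose infeasibility and objective error are at most $\epsilon$.*

For $m=\Theta(n^2)$ and $\kappa=O(1)$, this beats $n^{4.5}$ whenever $\sigma\ge n^{-1/4+\Omega(1)}$. For constant $\sigma$ the time is $m^{2.125+o(1)}$. The comparison is with the best known classical algorithms. We prove no classical lower bound and no worst-case speedup.

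## 2 Barriers in existing algorithms

**Conditioning: worst or average?** Preparing the solution of an $N$-dimensional system and then running tomography costs $N$ times the condition number. Here $N=\Theta(n^2)$. Even after smoothing and diagonal preconditioning, our estimate allows a condition number of order $N$, so this product is far too large.

**The input: how often is it read?** Iterative refinement turns a coarse quantum solver into an accurate one, but each refinement needs an exact residual. On dense data, one residual per iteration already costs $n^{4.5}$ in total.

**Tomography error: in which norm?** The robust framework of [HJS+22a] requires a small error in the local Frobenius norm. That norm does not reward noise for being spread over many directions, as tomography noise is.

## 3 Related work

| Reference | Model | Time for $m=\Theta(n^2)$ | Further dependence |
|---|---|---|---|
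| [HJS+22a], [SZ26] | Classical | $n^{4.5}$ | None |
| [ANTZ21] | QRAM | $n^{3.5}/\epsilon+n^4$ | $\mathrm{poly}(\kappa_{\rm path})$ |
| [HJS+22b] | QRAM, input preloaded | $n^{3.5}$ | $\mathrm{poly}(\kappa_{\rm path})$ |
| Theorem 1.3 | QRAM, smoothed input | $n^{4.25}$ | $\kappa^2/\sigma$ |

*Table 1. Logarithmic and $n^{o(1)}$ factors are omitted.*

Quantum interior point methods began with [KP20]. Iterative refinement of quantum linear solvers is analyzed in [HMA+26]. Apers and Gribling [AG23] avoid condition numbers for tall linear programs. Dalzell, Li and Su [DLS26] go beyond the condition number when the output is a quantum state.

Several of our ingredients have earlier sources.

- Grouping iterations into epochs, and comparing two centers as in Lemma 5.4, appear in [SZ26].
- Cohen, Lee and Song [CLS19] showed that path following tolerates well-spread noise.
- Unbiased tomography and its use for operator-norm bounds are from [vACGN22].
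- Chains of ridge parameters are used in spectral sparsification [KLM+14].
- Rescaling unknowns to enlarge an amplitude resembles the block preconditioning of [LS24].
- Lemma 7.2 is an analogue of Wegner's estimate for random operators [Weg81].

## 4 Our quantum technique

In this overview $\kappa$ and $\sigma$ are constants and logarithms are ignored. The algorithm keeps only an approximate slack matrix $\widehat S$, which need not satisfy the linear constraints.

**Algorithm 1.**

1. Embed the SDP in one with a known center (Section 5) and store it in QRAM.
2. For each epoch of $\lceil n^{1/4}\rceil$ iterations:
   - Compute a subspace $V$ of dimension $\widetilde O(n)$, and multiply a basis of it exactly by the constraint operator (Lemma 9.2).
   - In each iteration, approximate the Newton point within $V$, estimate the remainder quantumly, and update $\widehat S$ (Lemma 9.3).
3. Finish with a few accurate Newton steps.

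**Conditioning barrier.** A center is a monotone function of $(C,-b)$, and its Jacobian is the inverse Newton matrix. A volume argument then bounds the $j$-th singular value of that inverse by about $n^2/j$. Our linear solver pays for the sum of these singular values, which is about $n^2$.

**Input barrier.** The same decay keeps all Newton points of an epoch near one subspace of dimension about $n$. Fast rectangular multiplication applies the constraints to this whole subspace for the price of one exact product.

**Tomography barrier.** Newton's method needs only a small local Schatten-4 error. We control the covariance of the solver's error, which makes this requirement $n^{1/4}$ times cheaper than the Frobenius one.

Each of the $n^{1/4}$ epochs costs $n^4$, and each of the $\sqrt n$ iterations costs $n^{3.75}$.

## 5 Preliminary

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix or linear map. The Frobenius and Schatten-$p$ norms are $\|\cdot\|_F$ and $\|\cdot\|_p$. Singular values are $s_1\ge s_2\ge\cdots$. Spaces of matrices carry the Frobenius inner product.

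The notation $\widetilde O$ hides $\mathrm{polylog}(n\kappa/(\sigma\epsilon))$. "With high probability" (w.h.p.) means that the failure probability is an arbitrarily small inverse polynomial in the same quantity. We assume $n\ge40$ and that $\kappa,\sigma$ are given. Classical real arithmetic, square roots and Gaussian sampling have unit cost.

**Fact 5.1** ([Uzn26, Corollary 1.2], [ABZ26, Theorem 1.2]). *An $N\times N$ matrix can be multiplied by an $N\times\sqrt N$ matrix in time $N^{2+o(1)}$.*

**Fact 5.2.** *Let $F:\mathbb R^k\to\mathbb S^{d}$ be linear with $d=O(n)$. Let $\zeta$ have independent mean-zero entries in $[-s,s]$. Then w.h.p. the matrix $F\zeta$ has operator norm $\widetilde O(s\|F\|\sqrt n)$.*

*Proof.* For a unit vector $v$,
$$\sum_j\|(Fe_j)v\|^2=\sum_{i\le d}\sum_j\langle Fe_j,e_iv^\top\rangle^2\le d\|F\|^2.$$
Apply the matrix Hoeffding inequality [Tro12]. ∎

### 5.1 An embedding with a known center

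Put $n'=n+2$ and $\bar I=I/\sqrt n$. Let $\mathbb E=\mathbb S^n\oplus\mathbb R\oplus\mathbb R$, viewed as block-diagonal matrices of order $n'$. The algorithm draws $\alpha\sim\mathcal N(8,\sigma^2/n^2)$ and $\beta\sim\mathcal N(2,\sigma^2/n^2)$. For $u=(y,y_0)$ define
$$\mathcal S(u)=\mathsf B^\top u-\mathcal C:=\operatorname{diag}\big(\mathsf A^\top y+y_0\bar I-C,\ \ y_0,\ \ \alpha\sqrt n-\langle\bar I,\mathsf A^\top y\rangle-2y_0\big).$$
The embedded problem minimizes $c^\top u$ subject to $\mathcal S(u)\succeq0$, where $c=(b,\beta\sqrt n)$. The singular values of $\mathsf B$ lie in $[1/(3\kappa),3]$. The lower bound holds because the second block reveals $y_0$ and the first then reveals $\mathsf A^\top y$.

Let $\Omega$ be the event that the instance is normalized and $|\alpha-8|,|\beta-2|\le0.1$. All statements about the path are made on $\Omega$.

**Lemma 5.3.** *The point $u_0=(0,2\sqrt n)$ has $\mathcal S(u_0)\succeq I$. The point $u^*=(y^*,0)$ is feasible, has value $\mathrm{OPT}$, and has third block at least $5\sqrt n$. Every feasible $u$ satisfies*
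$$\operatorname{tr}\mathcal S(u)\le10n,\quad y_0\le10\sqrt n,\quad\|\mathsf A^\top y\|_1\le11n,\quad \mathrm{OPT}+\tfrac12\sqrt n\,y_0\le c^\top u\le O(n^2).$$

*Proof.* Write $\mathcal S(u)=\operatorname{diag}(S,y_0,\rho)$. All claims follow from $\|C\|\le1$, $|\mathrm{OPT}|\le n$ and the identities
$$\operatorname{tr}S+\sqrt n(y_0+\rho)=\alpha n-\operatorname{tr}C,\qquad c^\top u=\mathrm{OPT}+\langle X^*,S\rangle+y_0\Big(\beta\sqrt n-\tfrac{\operatorname{tr}X^*}{\sqrt n}\Big).\qquad∎$$

### 5.2 The path

The feasible region is compact. So for every $f$, the function $f^\top u-\log\det\mathcal S(u)$ has a unique minimizer, called the *center* of $f$. It is characterized by $\mathsf B\,\mathcal S(u)^{-1}=f$. Hence, for every $u'$,
$$\langle\mathcal S(u)^{-1},\mathcal S(u')\rangle=n'+f^\top(u'-u).\tag{1}$$

The point $u_0$ is the center of $f_0=\mathsf B\,\mathcal S(u_0)^{-1}$. We use the standard two-leg path [Ren01], with a small absolute constant $a$.

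- On the first leg, $f_t=\eta_tf_0$ and $\eta_t$ decreases from $1$ to $\eta_{\min}$, a small multiple of $a^2/n^2$.
- On the second leg, $f_t=\eta_tc$ and $\eta_t$ increases from $\eta_{\min}$ to a large multiple of $n/\epsilon$.

Each step changes $\eta$ by the factor $1+a/\sqrt{n'}$, so there are $T=\widetilde O(\sqrt n)$ steps. Let $S_t\in\mathbb E$ be the slack at the center of $f_t$.

Cut each leg into *epochs* of $\tau=\lceil n^{1/4}\rceil$ steps, the last possibly shorter. In an epoch that begins at parameter $\eta$, put
$$\mu_t=\min(1,\eta)/\eta_t,\qquad X_t=\mu_tS_t^{-1}.$$
Then $\mathsf BX_t=\mu_tf_t$ is constant within the epoch. An epoch is *late* if it lies on the second leg and begins at $\eta\ge1$. In late epochs $\mu_tf_t=c$. In all others $\mu_t\in[1/2,2]$ and $\eta_t\le2$. This schedule does not depend on the noise.

**Lemma 5.4.**

(a) *$\operatorname{tr}X_t=O(n)$ for all $t$.*

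(b) *Let $S,S'$ be center slacks $j\le\tau$ steps apart on one leg, and let $\Lambda=S^{-1/2}S'S^{-1/2}$. Then $\|\Lambda-I\|_F+\|\Lambda^{-1}-I\|_F=O(aj+a^2j^2)$. For the two centers where the legs meet, this sum is $O(a)$.*

*Proof.* (a) Take $u'=u_0$ in (1). On the first leg, $f_0^\top(u_0-u)=n'-\langle\mathcal S(u_0)^{-1},S_t\rangle\le n'$. On the second, $c^\top(u_0-u)\le6n$. Thus $\operatorname{tr}S_t^{-1}=O(n\max(1,\eta_t))$.

(b) Let $\eta,\eta'$ be the two parameters and $q=\sqrt{\eta'/\eta}$. Applying (1) in both directions gives $\eta'(\operatorname{tr}\Lambda-n')+\eta(\operatorname{tr}\Lambda^{-1}-n')=0$. So the eigenvalues $x_i$ of $q\Lambda$ satisfy
$$e:=\sum_i(x_i+x_i^{-1}-2)=n'(q-1)^2/q=O(a^2j^2).$$
Since $x_i^{\pm1}\le e+2$, we get $\sum_i(x_i^{\pm1}-1)^2\le e(e+2)$. Also $|q-1|\sqrt{n'}=O(aj)$, which proves the first claim.

At the junction, compare each of the two centers with the center of $f=0$. By (1) and Lemma 5.3, $\operatorname{tr}(\Lambda+\Lambda^{-1})-2n'=O(\eta_{\min}n^2)\le a^2$. Conclude in the same way. ∎

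## 6 A robust Newton step in the Schatten-4 norm

Fix a step $t$, write $\mu=\mu_t$, and let $\widehat S\in\mathbb E$ be positive definite. On $\mathbb E\times\mathbb R^{m+1}$, which has dimension $N=O(n^2)$, define
$$D(U)=\widehat SU\widehat S/\mu,\qquad\widehat D=D\oplus0,\qquad K=\begin{bmatrix}0&\mathsf B^\top\\-\mathsf B&0\end{bmatrix},\qquad J=\widehat D+K.$$
The *Newton point* $z=(X^+,u^+)$ is the solution of
$$Jz=(\mathcal C+2\widehat S,\ -\mu f_t).\tag{2}$$
Put $S^+=\mathcal S(u^+)$. The Newton point satisfies the linear constraints exactly, whether or not $\widehat S$ does. This keeps errors from accumulating across iterations.

Let $\Delta=\widehat S^{-1/2}S_t\widehat S^{-1/2}-I$. We call $\widehat S$ *close to* $S_t$ if $\|\Delta\|_4\le10^{-2}$.

**Lemma 6.1 (Robust Newton step).** *Let $\widehat S$ be close to $S_t$.*

(a) *Both $\widehat S^{-1/2}(S^+-S_t)\widehat S^{-1/2}$ and $\widehat S^{1/2}(X^+-X_t)\widehat S^{1/2}/\mu$ have Frobenius norm at most $2\|\Delta\|_4^2$.*

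(b) *If $\|\widehat S^{-1/2}(\widehat S^{\rm new}-S^+)\widehat S^{-1/2}\|_4\le10^{-3}$, then $\widehat S^{\rm new}$ is positive definite and close to both $S_t$ and $S_{t+1}$.*

*Proof.* The two matrices in (a) are orthogonal, since $S^+-S_t\in\operatorname{range}\mathsf B^\top$ and $X^+-X_t\in\ker\mathsf B$. By (2), their sum is
$$2I-(I+\Delta)-(I+\Delta)^{-1}=-\Delta^2(I+\Delta)^{-1}.$$
This gives (a).

For (b), measure distances in the Schatten-4 norm scaled by $\widehat S$. Then $\widehat S^{\rm new}$ is within $1.2\cdot10^{-3}$ of $S_t$, and $S_{t+1}$ is within $O(a)$ of $S_t$. Scaling by $\widehat S^{\rm new}$ instead increases these distances by a factor of at most $1.02$. ∎

For $\theta\in[0,1]$, define the preconditioned matrix $M_\theta=(I+\widehat D)^{-1}(J+\theta I)$. Then
$$M_\theta=I-(I+\widehat D)^{-1}\big((1-\theta)I-K\big),\qquad M_\theta^{-1}=I+(J+\theta I)^{-1}\big((1-\theta)I-K\big).\tag{3}$$
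In particular $\|M_\theta\|=O(1)$. The symmetric part of $J+\theta I$ is $\widehat D+\theta I$, so for $\theta>0$,
$$\|(J+\theta I)^{-1}\|\le\theta^{-1},\qquad\|\widehat D^{1/2}(J+\theta I)^{-1}\|\le\theta^{-1/2},\qquad\|J(J+\theta I)^{-1}\|\le1.\tag{4}$$

Given estimates $\widetilde X$ and $\widetilde S$ of $X^+$ and $S^+$, we set
$$\widehat S^{\rm new}=(I+D)^{-1}\big(D\widetilde S+2\widehat S-D\widetilde X\big).\tag{5}$$
For $h=(U,w)$, let $Eh=D^{1/2}(I+D)^{-1}(\mathsf B^\top w-U)$.

**Lemma 6.2 (From Euclidean to local error).**

(a) *If $(\widetilde X,\widetilde u)=z+h$ and $\widetilde S=\mathcal S(\widetilde u)+e$, then*
$$\widehat S^{-1/2}(\widehat S^{\rm new}-S^+)\widehat S^{-1/2}=\mu^{-1/2}\big(Eh+D^{1/2}(I+D)^{-1}e\big).$$

(b) *$\|E(J+\theta I)^{-1}\|=O(\theta^{-1/2})$ for $\theta\in(0,1]$.*

(c) *$\|Eh\|_F=O(\theta^{-1/2}\|M_\lambda h\|+\theta^{1/2}\|h\|)$ for all $\lambda,\theta\in(0,1]$.*

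*Proof.* (a) Since $DX^++S^+=2\widehat S$, formula (5) returns $S^+$ on exact inputs. Its error is therefore $D(I+D)^{-1}(\mathsf B^\top w+e-U)$. Scaling by $\widehat S^{-1/2}$ on both sides is the map $\mu^{-1/2}D^{-1/2}$.

(b) If $(J+\theta I)h=(p_1,p_2)$, then $Eh=D^{1/2}(I+D)^{-1}(p_1-\theta U)-D^{1/2}U$. Apply (4).

(c) By (b) and (3), $\|EM_\theta^{-1}\|=O(\theta^{-1/2})$. Next, $\|M_\theta h\|\le\|M_\lambda h\|+(\theta+\lambda)\|h\|$. Finally, $\lambda\|h\|=O(\|M_\lambda h\|)$ by (3) and (4). ∎

## 7 The spectrum of the Newton matrix

Let $J_t$ denote the matrix $J$ at the exact center $\widehat S=S_t$.

**Lemma 7.1.**

(a) *$\|J^{-1}\|_1=O\big(\kappa^2(\operatorname{tr}\widehat S)^2/\mu+\mu(\operatorname{tr}\widehat S^{-1})^2\big)$.*

(b) *If $G$ is $J^{-1}\widehat D^{1/2}$ or $\widehat D^{1/2}J^{-1}$, then $s_{2j-1}(G)^2\le s_j(J^{-1})$.*

(c) *If $\widehat S$ is close to $S_t$, then $s_{5j-4}(J^{-1})\le2s_j(J_t^{-1})$.*

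*Proof.* (a) Let $H=\mathsf BD^{-1}\mathsf B^\top$, and let $Y=D^{-1/2}\mathsf B^\top H^{-1/2}$, which is an isometry. Then
$$J^{-1}=\begin{bmatrix}D^{-1/2}(I-YY^\top)D^{-1/2}&-D^{-1/2}YH^{-1/2}\\H^{-1/2}Y^\top D^{-1/2}&H^{-1}\end{bmatrix}.$$
So $\|J^{-1}\|_1\le2(\operatorname{tr}D^{-1}+\operatorname{tr}H^{-1})$. The formula $q^\top H^{-1}q=\min\{\langle U,DU\rangle:\mathsf BU=q\}$ gives $\operatorname{tr}H^{-1}\le9\kappa^2\operatorname{tr}D$. Finally, $\operatorname{tr}D^{\pm1}\le\mu^{\mp1}(\operatorname{tr}\widehat S^{\pm1})^2$.

(b) In each case, one of $GG^\top$ and $G^\top G$ equals $(J^{-1}+J^{-\top})/2$. Apply Weyl's inequality.

(c) Write $J=J_t+\widehat D_t^{1/2}\Xi\widehat D_t^{1/2}$ with $\|\Xi\|\le1/2$. By the formula in (a), $\Pi=\widehat D_t^{1/2}J_t^{-1}\widehat D_t^{1/2}$ is an orthogonal projection. Woodbury's identity gives
$$J^{-1}=J_t^{-1}-(J_t^{-1}\widehat D_t^{1/2})\cdot\Xi(I+\Pi\Xi)^{-1}\cdot(\widehat D_t^{1/2}J_t^{-1}).$$
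The middle factor has norm at most $1$. Apply (b) and Weyl's inequalities for sums and products. ∎

The next proof uses two published results. Let $\varphi$ be the standard Gaussian density. For a compact convex set $L$, let $\mathrm w(L)=\mathbf E\sup_{v\in L}\langle g,v\rangle$ be its Gaussian width.

- **Wills functional bound** [McM91, Vit96]. $\int\sup_{v\in L}\varphi(x-v)\,dx\le e^{\mathrm w(L)}$.
- **Debrunner–Flor and Minty theorems** [BC17, Chapter 21]. A monotone map with values in $L$ has a maximal monotone extension $\mathcal A$ with values in $L$. The resolvent $(\mathrm{id}+\mathcal A)^{-1}$ is everywhere defined and $1$-Lipschitz.

**Lemma 7.2 (Smoothed singular values).** *There is $W_0=O(\kappa n^2/\sigma)$ such that, for every step $t$ of a late epoch and all $j\ge1$, $x\ge1$,*
$$\Pr[\Omega,\ s_j(J_t^{-1})>W_0/j]\le e^{-j/5},\qquad\Pr[\Omega,\ s_1(J_t^{-1})>xW_0]\le1/x.$$

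*Proof.* **The solution map.** The center $(X_t,u)$ solves
$$F(X,u):=(\mathsf B^\top u-\mu X^{-1},\ -\mathsf BX)=(\mathcal C,-c).$$
The map $F$ is monotone, and its Jacobian at the center is $J_t$.

Let $e$ be the coordinate of the second block of $\mathbb E$. The $e$-coordinate of $(\mathcal C,-c)$ is zero. The remaining coordinates form a Gaussian vector $r=\bar r+\sigma n^{-1/2}g$; this is why $\alpha$ and $\beta$ are random. Let $\pi(r)$ be the center with its $e$-coordinate deleted.

On the open set $\{\|C\|<2,\ |\alpha-8|<1,\ |\beta-2|<1\}$, the feasible region is compact and has $u_0$ in its interior. There $\pi$ is smooth and monotone. Its Jacobian $Z$ is $J_t^{-1}$ with the row and column of $e$ deleted.

The deleted row and column are harmless. Let $e_0$ be the coordinate of $y_0$. Then $J_te_0=e+q=-J_t^\top e_0$ for a vector $q\perp e$ of norm $\sqrt5$. These relations express that row and column through the others. With $P=I-(e+q)e^\top$, they give $\|J_t^{-1}-P^\top ZP\|=O(1)$. Hence
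$$s_j(J_t^{-1})=O(1+s_j(Z)).\tag{6}$$

**The range.** By Lemmas 5.3 and 5.4, on $\Omega$ the point $\pi(r)$ lies in a fixed compact convex set $L$. In this set the primal part is positive semidefinite with trace $O(n)$, $\|\mathsf A^\top y\|_1\le11n$, and $0\le y_0\le10\sqrt n$.

A standard Gaussian in $\mathbb S^n$ has expected operator norm $O(\sqrt n)$. Also $\langle g,y\rangle=\langle\mathsf A^+g,\mathsf A^\top y\rangle$, and $\mathsf A^+g$ has covariance at most $\kappa^2I$. Therefore $\mathrm w(L)=O(\kappa n^{3/2})$. Choose $W_1=\Theta(\kappa n^2/\sigma)$ with $W_1\ge\mathrm w(L)\sqrt n/\sigma$.

**The volume argument.** For $\delta>0$, let $v(g)=(\delta\sqrt n/\sigma)\,\pi(r)$. Its Jacobian is $\delta Z$, and on $\Omega$ its values lie in $L'=(\delta\sqrt n/\sigma)L$. Extend $v|_\Omega$ as above, and let $\Psi$ be the resolvent.

We have $x-\Psi(x)\in L'$ for all $x$, so $\Psi$ is onto by Brouwer's theorem. Also $\Psi(g+v(g))=g$ on $\Omega$. Thus
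$$e^{\delta W_1}\ \ge\ \int\varphi(\Psi(x))\,dx\ \ge\ \int_\Omega\varphi\cdot\det(I+\delta Z)+\int_{\Omega^c}\varphi.$$
The first inequality is the Wills bound. In the second, the integral over $\Omega$ comes from the injective change of variables $g\mapsto g+v(g)$. The integral over $\Omega^c$ comes from the area formula, because $\Psi$ is onto and $1$-Lipschitz.

Since $Z+Z^\top\succeq0$, we have $(I+\delta Z)^\top(I+\delta Z)\succeq I+\delta^2Z^\top Z$. So the determinant is always at least $1$, and it is at least $2^{j/2}$ if $s_j(Z)\ge1/\delta$. It follows that
$$\Pr[\Omega,\ s_j(Z)\ge1/\delta]\le\frac{e^{\delta W_1}-1}{2^{j/2}-1}.$$
Take $\delta=j/(10W_1)$ for the first claim. Take $j=1$ and $\delta=1/(10xW_1)$ for the second. Conclude with (6), using $j\le N=O(W_1)$. ∎

**Corollary 7.3 (The good event).** *There are $W=\Theta(\kappa^2n^2/\sigma)$ and $j_0=\Theta(\log T)$ such that the following holds on $\Omega$, outside an event of probability $0.04$. For every $t$ and every $\widehat S$ close to $S_t$,*
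$$s_j(J^{-1})\le W/j\quad(j\ge j_0),\qquad s_1(J^{-1})\le w_t\le TW.$$
*The numbers $w_t$ depend only on the embedded instance. Their average over the first steps of the epochs is $O(W\log T)$.*

*Proof.* Outside late epochs, Lemmas 5.3, 5.4(a) and 7.1(a) give $\|J^{-1}\|_1\le W$, and we take $w_t=W$.

In late epochs take $w_t=2s_1(J_t^{-1})$. The displayed bounds follow from Lemma 7.2, a union bound over $t$ and $j$, and Lemma 7.1(c). Lemma 7.2 also gives $\mathbf E[1_\Omega\min(w_t,TW)]=O(W\log T)$. Markov's inequality then bounds the average. ∎

This event concerns only the exact centers. So it does not matter how the iterates depend on the noise.

## 8 Quantum preliminaries

We count QRAM reads and the indexed-SWAP gates of [vACGN22] at polylogarithmic cost. A *block encoding* of $M$ is a unitary with $M/O(1)$ as a block. All encodings below can be made inverse-polynomially accurate with polylogarithmic overhead. This changes the output distribution negligibly, so we treat them as exact.

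### 8.1 Storing data in QRAM

A vector stored in QRAM can be prepared as a state in time $\widetilde O(1)$. A stored matrix $M$ with $\|M\|=O(1)$ has a block encoding of cost $\widetilde O(1+\|M\|_F)$, by Frobenius-norm encoding followed by uniform amplification. Block encodings are closed under constant-size sums, products and Kronecker products [KP17, GSLW19].

Whenever $\widehat S$ changes, we replace it by an inverse-polynomially close matrix with a known orthogonal eigenbasis $Q$. Standard symmetric eigenvalue methods do this in time $\widetilde O(n^3)$. The map $(I+D)^{-1}$ is then diagonal in the basis $Q\otimes Q$.

Since $\|\mathsf B\|_F=O(n)$ and $\|Q\|_F=O(\sqrt n)$, formula (3) shows that **$M_\theta$ has a block encoding of cost $\widetilde O(n)$.** Classically, functions of $D$ can be applied in time $O(n^3)$.

### 8.2 Retrieving classical data

**Theorem 8.1 (Unbiased tomography [vACGN22]).** *Suppose a unitary prepares a state whose first $k$ amplitudes form a real vector $w$. Let $0<s\le k^{-1/2}$. With $\widetilde O(\sqrt k/s)$ gates and controlled calls to the unitary and its inverse, one can output $w+\zeta$. Up to inverse-polynomial total variation distance, $\zeta$ has independent mean-zero entries in $[-s,s]$.*

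This is the algorithm of Theorem 23 in that paper, run with the unbiased phase estimation of its Section 6. The algorithm applies a phase proportional to $\langle x,w\rangle$ to a superposition over a grid of points $x$. This produces a product of $k$ phase states, and each factor is then estimated separately.

**Lemma 8.2 (Reading part of a solution).** *Let the square matrix $G$ have a block encoding of cost $\mathcal T$, with $\|G^{-1}\|\le1/\lambda$. Let $q$ be stored in QRAM, let $v=G^{-1}q$, and let $R\ge\|v\|$ be given.*

*For any $k$ coordinates and $0<s\le R/\sqrt k$, one can estimate these coordinates of $v$ in time $\widetilde O(\mathcal T\sqrt kR/(\lambda s))$. W.h.p. the error is $\zeta+\zeta'$, where $\zeta$ is as in Theorem 8.1 and $\|\zeta'\|\le s$.*

*Proof.* The kernel of $[\,G\mid-q/R\,]$ is spanned by $(v/R,1)$. Its nonzero singular values lie between $\lambda$ and $O(1)$. Kernel projection [LT20, Dal24] therefore costs $\widetilde O(\mathcal T/\lambda)$. Applied to the last basis vector, it produces the amplitudes $p\,(v/R,1)$ for some $p\in[1/2,1]$.

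Apply Theorem 8.1 with accuracy $s'=s/(12R)$ to the chosen coordinates and the last one. Divide the former by the latter and multiply by $R$. Dividing by the true $p$ would give an error $\zeta$ of the stated kind. Using the estimate of $p$ changes the result by at most $4s'\cdot3R=s$. ∎

### 8.3 A sketch

**Lemma 8.3.** *Let $M$ be $N\times N$, with $N$ a power of two. Fix a vector $x$, numbers $\lambda>0$ and $\gamma\le1/2$, and $d\ge1+\sum_j\lambda^2/(s_j(M)^2+\lambda^2)$. Let $\mathsf H$ be the orthogonal Hadamard matrix with random column signs.*

*Form $\Phi$ by keeping each row of $p^{-1/2}\mathsf H$ independently with probability $p=\min(1,\chi d/N)$, for a large enough $\chi=\widetilde O(\gamma^{-2})$. Then w.h.p. $\Phi$ has at most $2pN$ rows, $\|\Phi x\|\le2\|x\|$, and*
$$(1-\gamma)(M^\top M+\lambda^2I)\preceq M^\top M+\lambda^2\Phi^\top\Phi\preceq(1+\gamma)(M^\top M+\lambda^2I).$$

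*Proof.* This is the usual analysis of the subsampled Hadamard transform [Tro11]. Assume $p<1$. By Hoeffding's inequality, every entry of $\mathsf Hv$ is $\widetilde O(N^{-1/2})$, simultaneously for $v=x/\|x\|$ and for all right singular vectors $v$ of $M$.

Let $Y=\lambda(M^\top M+\lambda^2I)^{-1/2}$. The rows of $\mathsf HY$ then have squared norm $\widetilde O(d/N)$. So $Y\Phi^\top\Phi Y-Y^2$ is a sum of independent centered matrices whose norms and total variance are $\widetilde O(1/\chi)$. The matrix Bernstein inequality [Tro12] bounds it by $\gamma$. The other two claims are scalar Chernoff bounds. ∎

## 9 Quantum second-order SDP solver

Section 9.1 gives the linear solver. Sections 9.2 and 9.3 implement an epoch and an iteration, assuming the good event of Corollary 7.3. Section 9.4 adds up the costs.

### 9.1 Linear systems with well-spread error

The Newton step relies on part (b) of the following lemma.

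**Lemma 9.1.** *Let $M$ be $N\times N$, with $\|M\|=O(1)$ and a block encoding of cost $\mathcal T$. Let $x=M^{-1}q$ for a classical vector $q$. Suppose $\nu\ge\|M^{-1}\|_1$, $R\ge\|x\|$ and $\delta\in(0,1)$ are given. In time $\widetilde O(\mathcal T\nu/\delta)$ one can output a classical vector $\widetilde x$ such that w.h.p.:*

(a) *$\|\widetilde x-x\|\le\delta R$.*

(b) *Let $E$ be a fixed linear map into $\mathbb E$ with $\|Eh\|_F=O(\theta^{-1/2}\|Mh\|+\theta^{1/2}\|h\|)$ for all $\theta\in(0,1]$. Then the matrix $E(\widetilde x-x)$ has operator norm $\widetilde O(\delta R\sqrt{n/\nu})$.*

*Proof.* After scaling and padding with an identity block, we may assume that $\|M\|\le1$ and that $N\le\nu=2^L$ are powers of two. Put $\lambda_i=2^i/\nu$ and $\gamma=1/(2L)$.

For $1\le i\le L$, draw $\Phi_i$ from Lemma 8.3 with $\lambda=\lambda_i$ and $d=2^i$. This value of $d$ is valid because $\sum_j\lambda^2/(s_j^2+\lambda^2)\le\lambda\nu/2$. The matrix $\Phi_i$ has $k_i=\widetilde O(2^i)$ rows, and $\Phi_L$ is orthogonal. The sampling probability is at least $\lambda_i$, so $\lambda_i\Phi_i$ has a block encoding of cost $\widetilde O(1)$.

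Let $\Phi_0$ be empty, and define
$$B_i=\begin{bmatrix}M\\\lambda_i\Phi_i\end{bmatrix},\qquad|h|_i^2=\|Mh\|^2/\lambda_i^2+\|h\|^2.$$
Then $|h|_{i+1}\le|h|_i$. For $i\ge1$, we have $\|B_ih\|^2/\lambda_i^2\in(1\pm\gamma)|h|_i^2$. For $i=0$, it is at least $|h|_0^2/2$, because $\|M^{-1}\|\le\nu$. In particular,
$$\max\big(\|h\|,\|\Phi_{i+1}h\|\big)\le2\|B_ih\|/\lambda_i.\tag{7}$$

**The algorithm.** Level $i$ turns an estimate $a_i$ of $\Phi_ix$ into an estimate $a_{i+1}$ of $\Phi_{i+1}x$. We start with $a_0$ empty. With $\lambda=\lambda_i$ and $B=B_i$, consider
$$\begin{bmatrix}\lambda I&B&0\\B^\top&0&0\\0&\lambda\Phi_{i+1}&-\lambda I\end{bmatrix}\begin{bmatrix}r\\x_i\\w\end{bmatrix}=\begin{bmatrix}(q,\lambda a_i)\\0\\0\end{bmatrix}.\tag{8}$$
The first two rows are the augmented least-squares system [Bjö67]. So $x_i=B^+(q,\lambda a_i)$ and $w=\Phi_{i+1}x_i$.

Use Lemma 8.2 to read $a_{i+1}=w+\xi_{i+1}$. Its accuracy parameter is $\varepsilon_{i+1}$, where $\varepsilon_i=2^{-i/2}\delta R/\mathrm{polylog}$. A large enough polylogarithm makes $\sum_i\|\xi_i\|$ an arbitrarily small multiple of $\delta R$. Output $\widetilde x=\Phi_L^\top a_L$.

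**Error propagation.** Let $P_i=\lambda_i^2(B_i^\top B_i)^{-1}\Phi_i^\top$ and $h_i=x_i-x$. Then $h_0=0$ and $h_i=P_i(\Phi_ih_{i-1}+\xi_i)$. Hence
$$\widetilde x-x=\sum_{i=1}^LF_i\xi_i,\qquad F_L=\Phi_L^\top,\qquad F_i=(P_{L-1}\Phi_{L-1})\cdots(P_{i+1}\Phi_{i+1})P_i\quad(i<L).$$
The vector $B_iP_i\xi$ is an orthogonal projection of $(0,\lambda_i\xi)$. Therefore
$$\|MP_i\|\le\lambda_i,\qquad|P_i\xi|_i\le\frac{\|\xi\|}{\sqrt{1-\gamma}},\qquad|P_i\Phi_ih|_i\le\sqrt{\tfrac{1+\gamma}{1-\gamma}}\;|h|_{i-1}.$$
Moreover $MP_i\Phi_i=\big(I-M(B_i^\top B_i)^{-1}M^\top\big)M$, and the first factor is a contraction. Since $\gamma=1/(2L)$ and $\lambda_L=1$, we obtain
$$\|F_i\|=O(1),\qquad\|MF_i\|\le\lambda_i,\qquad|h_i|_i=O(\delta R).\tag{9}$$
This proves (a).

For (b), take $\theta=\lambda_i$ in the hypothesis on $E$. By (9), $\|EF_i\|=O(\sqrt{\lambda_i})$, so $\varepsilon_i\|EF_i\|=O(\delta R/\sqrt\nu)$. Write $\xi_i=\zeta_i+\zeta_i'$ as in Lemma 8.2. The map $F_i$ depends only on $M$ and the sketches. So, conditioned on the sketches and the earlier levels, Fact 5.2 bounds $EF_i\zeta_i$. Also $\|EF_i\zeta'_i\|_F\le\varepsilon_i\|EF_i\|$. Summing over $i$ proves (b).

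**Cost.** For a general right-hand side $(c_1,c_2,c_3)$, the solution of (8) is
$$x_i=B^+c_1-\lambda(B^\top B)^{-1}c_2,\qquad r=(c_1-Bx_i)/\lambda,\qquad w=\Phi_{i+1}x_i-c_3/\lambda.$$
Here $\|Bx_i\|\le\|c_1\|+2\|c_2\|$. By (7), the matrix in (8) has an inverse of norm $O(1/\lambda_i)$.

For our right-hand side, (7), (9) and $\|\Phi_{i+1}x\|\le2R$ show that the solution has norm $O(R)$. Level $i$ therefore costs
$$\widetilde O\Big(N+\frac{\mathcal T\sqrt{k_{i+1}}\,R}{\lambda_i\varepsilon_{i+1}}\Big)=\widetilde O(\mathcal T\nu/\delta).\qquad∎$$

### 9.2 A subspace for one epoch

Here we find a small subspace that nearly contains all Newton points of an epoch, before any later iterate is known.

**Lemma 9.2.** *Let $t_0$ be the first step of an epoch, and let the current $\widehat S$ be close to $S_{t_0}$. In time $\widetilde O(n^{4+o(1)}+n^2(W+w_{t_0}))$, one can compute an orthonormal basis of a subspace $V$ of dimension $\widetilde O(n)$, together with its exact image under $K$.*

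*W.h.p., for every step $t$ of the epoch and every iterate close to $S_t$, the Newton point satisfies*
$$\operatorname{dist}(z,V)\le R:=\sqrt{\mu_tW}\cdot\mathrm{polylog}.$$

*Proof.* The subscript $0$ refers to step $t_0$. Put $G=J_0^{-1}\widehat D_0^{1/2}$ and $k=nj_0$. Let $\Gamma$ be an $N\times4k$ standard Gaussian matrix. Let $V$ be spanned by inverse-polynomially accurate approximations of the Newton point $z_0$ and of the columns of $G\Gamma$.

**Cost.** We solve these $4k+1$ systems together by iterative refinement, using the matrix $M_0$. Each round halves all error bounds, using Lemma 9.1(a) with $\delta=1/2$. It then computes all residuals exactly, which takes time $\widetilde O(n^{4+o(1)})$ by Fact 5.1.

By (3) and Corollary 7.3, $\|M_0^{-1}\|_1=\widetilde O(W+w_{t_0})$. We find a valid $\nu$ by doubling it until the residuals are tiny. Tiny residuals certify the solutions because $\|M_0^{-1}\|=O(TW)$. The quantum cost is $\widetilde O(k\cdot n\cdot\nu)$. Orthonormalizing the result and multiplying by $K$ cost $\widetilde O(n^{4+o(1)})$.

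**The subspace captures $G$.** We use the randomized range-finder argument of [HMT11]. Let $U$ hold the top $k$ right singular vectors of $G$, and let $G'=G(I-UU^\top)$. By Lemma 7.1(b) and Corollary 7.3, $\|G'\|^2=O(W/k)$ and $\|G'\|_F^2=\widetilde O(W)$.

Standard Gaussian estimates give, with probability $1-e^{-\Omega(k)}$,
$$\|(U^\top\Gamma)^+\|=O(k^{-1/2}),\qquad\|G'\Gamma\|=O\big(\|G'\|_F+\sqrt k\|G'\|\big).$$
Enlarging $k$ by a logarithmic factor makes this hold w.h.p. Thus
$$\|G-G\Gamma(U^\top\Gamma)^+U^\top\|=\|G'-G'\Gamma(U^\top\Gamma)^+U^\top\|=\widetilde O(\sqrt{W/n}).\tag{10}$$
The coefficient matrix $(U^\top\Gamma)^+U^\top$ is bounded, so the small errors in the computed $G\Gamma$ are harmless. If $k\ge N$, we simply take $V$ to be the whole space.

**The Newton points stay near $V$.** Let $\Delta X$ and $\Delta S$ be the changes in $X^+$ and $S^+$ from $z_0$ to $z$. Since $\mu_tf_t$ is constant within the epoch, $\mathsf B\Delta X=0$. So $J_0(z-z_0)=(D_0\Delta X+\Delta S,0)$, which means
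$$z-z_0=G(h,0),\qquad h=\sqrt{\mu_0}\,\Big(\widehat S_0^{1/2}\Delta X\,\widehat S_0^{1/2}/\mu_0+\widehat S_0^{-1/2}\Delta S\,\widehat S_0^{-1/2}\Big).$$
If the Newton points were the exact centers, both terms in the bracket would have Frobenius norm $O(\tau^2)$. This follows from Lemma 5.4(b) and $|\mu_t/\mu_0-1|\sqrt{n'}=O(\tau)$.

By Lemma 6.1(a), each Newton point is within $O(1)$ of its center in that center's scaling. By Lemma 5.4(b), changing to the scaling at $t_0$ loses a factor $O(\tau^2)$. Hence $\|h\|_F=O(\tau^2\sqrt{\mu_0})=O(\sqrt{n\mu_t})$. Multiplying by (10) finishes the proof. ∎

### 9.3 Updating the slack

The next lemma performs an iteration with no new exact product by $\mathsf A$.

**Lemma 9.3.** *Given $V$ from Lemma 9.2 and $\widehat S$ close to $S_t$, one can compute in time $\widetilde O(n^{7/4}W)$ a matrix that w.h.p. is close to both $S_t$ and $S_{t+1}$.*

*Proof.* Let $q$ be the right-hand side of (2). For $v\in V$, the stored products give the residual $(I+\widehat D)^{-1}(q-Jv)$ exactly in time $\widetilde O(n^3)$.

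**Step 1: locate $z$ within $V$.** We maintain $v\in V$ and a bound $R'\ge\|z-v\|$. Initially $v=0$ and $R'=TW\|q\|$.

Apply Lemma 9.1(a) to $M_0$ and the residual, with $\nu=\widetilde O(TW)$ and $\delta=1/4$. Add the result to $v$ and project onto $V$. The new error is at most $R+R'/4$, which is at most $R'/2$ while $R'\ge4R$. After $\widetilde O(1)$ rounds, $\|z-v\|\le4R$. This step costs $\widetilde O(n^{3/2}W)$.

**Step 2: estimate the remainder.** Let $\lambda=a'\mu/R^2$ for a small constant $a'$, so that $1/\lambda=\widetilde O(W)$. Define
$$x=(J+\lambda I)^{-1}(q-Jv)=(J+\lambda I)^{-1}J(z-v).$$
By (4), $\|x\|\le4R$. Also $v+x-z=-\lambda(J+\lambda I)^{-1}(z-v)$, so Lemma 6.2(b) gives
$$\|E(v+x-z)\|_F=O(\sqrt\lambda R)\le10^{-4}\sqrt\mu.\tag{11}$$

By (4) again, $s_j((J+\lambda I)^{-1})\le\min(1/\lambda,s_j(J^{-1}))$. So $\|M_\lambda^{-1}\|_1\le\nu$ for a known $\nu$ with $W\le\nu=\widetilde O(W)$.

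Apply Lemma 9.1 to $M_\lambda$ with $\delta=n^{-3/4}/\mathrm{polylog}$. Lemma 6.2(c) supplies the hypothesis of part (b). In operator norm,
$$\|E(\widetilde x-x)\|=\widetilde O(\delta\sqrt{n\mu})\le10^{-4}\sqrt\mu\,n'^{-1/4}.\tag{12}$$
This step costs $\widetilde O(n\nu/\delta)=\widetilde O(n^{7/4}W)$.

**Step 3: form the new slack.** Set $(\widetilde X,\widetilde u)=v+\widetilde x$. The contribution of $v$ to $\mathsf B^\top\widetilde u$ is known exactly. The contribution of $\widetilde x$ has norm $O(R)$.

Estimate the latter by Theorem 8.1, with entrywise error $s=\sqrt\mu\,n^{-3/4}/\mathrm{polylog}$. This costs $\widetilde O(n\sqrt NR/s)=\widetilde O(n^{7/4}W)$, since $N=O(W)$. We obtain $\widetilde S=\mathcal S(\widetilde u)+e$. By Fact 5.2, in operator norm,
$$\|D^{1/2}(I+D)^{-1}e\|\le10^{-4}\sqrt\mu\,n'^{-1/4}.\tag{13}$$

Define $\widehat S^{\rm new}$ by (5). The Schatten-4 norm is at most the Frobenius norm, and at most $n'^{1/4}$ times the operator norm. So Lemma 6.2(a) and (11)–(13) bound the local Schatten-4 error by $3\cdot10^{-4}$. Apply Lemma 6.1(b). ∎

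### 9.4 Combine

**Theorem 9.4 (Quantum solver for smoothed SDP).** *Let $n\ge40$ and $\epsilon\in(0,1)$. Let the singular values of $\mathsf A$ lie in $[1/\kappa,1]$, and let $(C,b)$ be $\sigma$-smoothed. In the model of Sections 5 and 8, Algorithm 1 runs in time*
$$\widetilde O\big(n^{17/4+o(1)}\,\kappa^2/\sigma\big),$$
*including the construction of all QRAM data structures.*

*With probability at least $0.9$ over the noise and the algorithm, either the instance is not normalized, or the classical output $(X,y)$ satisfies*
$$X\succeq0,\qquad\|\mathsf AX-b\|\le\epsilon,\qquad\mathsf A^\top y-C\succeq-\epsilon I,$$
$$|\langle C,X\rangle-\mathrm{OPT}|\le\epsilon,\qquad|b^\top y-\mathrm{OPT}|\le\epsilon.$$

*Proof.* **Probability.** The numbers $\alpha,\beta$ leave their ranges with probability below $0.01$. The good event fails on $\Omega$ with probability at most $0.04$. The subroutines fail with total probability at most $0.01$. We stop the algorithm if it exceeds its time bound. From now on, assume that the instance is normalized and that none of these failures occurs.

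**Running time.** We start from $\widehat S=\mathcal S(u_0)$, which is an exact center. By Lemmas 9.2 and 9.3, the iterate is close to $S_t$ at every step.

Loading the input costs $\widetilde O(mn^2)\le\widetilde O(n^4)$. There are $\widetilde O(n^{1/4})$ epochs. By the bound on the average of $w_t$ in Corollary 7.3, the epochs and iterations together cost
$$\widetilde O\big(n^{1/4}(n^{4+o(1)}+n^2W)+\sqrt n\cdot n^{7/4}W\big)=\widetilde O\big(n^{17/4+o(1)}\kappa^2/\sigma\big).$$

At the last parameter we take $\widetilde O(1)$ further Newton steps. Each is solved by iterative refinement with exact residuals, at cost $\widetilde O(n^4+nTW)$. By Lemma 6.1(a), these steps converge quadratically. They give the final center to any inverse-polynomial accuracy. We output $y$ and the first block $X$ of $\mu\widehat S^{-1}$.

**Accuracy.** It suffices to prove the bounds with $\epsilon/2$ at the exact final center $u=(y,y_0)$. There $\mu$ is a small multiple of $\epsilon/n$. Let $\xi$ be the third block of $X_T$.

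Equation (1) with $u'=u^*$, together with Lemma 5.3, gives
$$5\sqrt n\,\xi+(c^\top u-\mathrm{OPT})\le n'\mu.$$
Hence $\xi$ and $y_0$ are $O(\sqrt n\mu)$, and $|b^\top y-\mathrm{OPT}|=O(n\mu)$.

The center satisfies $\mathsf AX-b=\xi\,\mathsf A\bar I$ and $\mathsf A^\top y-C\succeq-y_0\bar I$. These give the two feasibility bounds. Finally, its first blocks have inner product $n\mu$, so
$$\langle C,X\rangle=b^\top y+\xi\langle\bar I,\mathsf A^\top y\rangle+y_0\langle\bar I,X\rangle-n\mu=\mathrm{OPT}+O(n\mu).\qquad∎$$

**Remark 9.5.** For constant $\kappa$ and $\sigma$, a factor $n^{1/4}$ separates this bound from the input size. We do not know whether that factor can be removed, or whether a speedup is possible without smoothing.

## Appendix A. Normalized SDP instances

The hypothesis of Theorem 9.4 can hold with overwhelming probability for any constraint operator. Suppose that $\|\bar C\|\le1/2$, and that $I/4$ is both primal feasible and a dual slack for $(\bar C,\bar b)$. Suppose also that $\kappa\sigma$ is below a small absolute constant.

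With probability $1-e^{-\Omega(n)}$, both $C-\bar C$ and $\mathsf A^+(b-\bar b)$ have operator norm at most $1/20$. The perturbed instance then has feasible $X_1$ and $S_1$ with spectra in $[0.2,0.3]$. So its optima are attained and there is no duality gap.

From $\langle X_1-X^*,S_1-S^*\rangle=0$ and $\langle X^*,S^*\rangle=0$, we get
$$0.2\,(\operatorname{tr}X^*+\operatorname{tr}S^*)\le\langle X_1,S_1\rangle\le0.09\,n.$$
The instance is therefore normalized. This argument places no condition on the ranks or the small eigenvalues of the optimal solutions.
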